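# Minimizing the efficiency gap with many districts: when does geography matter on a grid?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos posed the problem of dividing a grid map into $\kappa$ connected districts of equal population so as to minimize the efficiency gap. Their algorithms with proven guarantees either handle two districts, or restrict district shapes and take time exponential in $\kappa$. We prove the following.

▷ Suppose that an $m\times n$ map has one voter per cell, that $\kappa$ divides $mn$, and that $\kappa\le c\min(m,n)$ for an absolute constant $c>0$. Then the problem can be solved exactly in polynomial time, and the optimum does not depend on where the voters live. It is at most $1/(2\kappa)$ whenever each party has at least a quarter of the vote. This independence can fail for $\kappa=4\min(m,n)$, and it can fail with two voters per cell.

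▷ For rectangular maps with between $1$ and $C$ voters per cell, we give an approximation scheme that runs in time $2^{\mathrm{poly}(C/\varepsilon)}(mn)^{O(1)}$ for every $\kappa$. Its districts miss the ideal population by fewer than $C$ voters. Its gap is at most $\varepsilon$ above that of any nearly balanced plan whose districts are won by margins of at least $\varepsilon$ and are, on average, short compared with their area.

▷ Both results extend to rectilinear polygons built from aligned $\ell\times\ell$ squares, when $\kappa/\ell$ is small in terms of $C$ and $\varepsilon$. Here the gap has additive error $\varepsilon$ and the population deviations are $O(C)$.

The districts produced are connected, but need not be compact.

## 1 Introduction and Motivation

A party wastes all its votes in a district that it loses, and its votes beyond one half in a district that it wins. The *efficiency gap* [12, 14] compares the totals wasted by two parties. Chatterjee et al. [7] began the algorithmic study of minimizing it on grid maps. They proved that no approximation ratio is achievable when cell populations are large numbers, unless P = NP. They also gave two algorithms. One treats two approximately balanced districts, with bounded cell populations and a stability assumption. The other treats $y$-convex districts in time $\mathrm{Pop}^{O(\kappa)}$; see [8] for a related dynamic program. Their evidence for tractability with many districts was experimental.

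Later work has been mostly negative. Chatterjee and DasGupta [6] proved NP-completeness on planar graphs with bounded populations, and suggested that bounded populations might still allow approximation. Kueng, Mixon and Villar [11] proved hardness for compact districts. Alexeev and Mixon [1] showed that a small gap can be incompatible with Polsby–Popper compactness.

On the existence side, Benadè, Ho-Nguyen and Hooker [4] determined the minimum gap when geography is ignored. Apollonio et al. [3] constructed particular two-colored grids that can be gerrymandered to the extreme in both directions. Equitable subdivision theorems [5, 13] give every district the statewide vote share, and so give every seat to one party.

This leaves two questions. Can the arrangement of the voters force a large gap on every contiguous plan? When it can, is a nearly best plan computable for many districts?

### 1.1 Informal Overview of the Results and Their Significance

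▷ Section 3 shows that *two regions suffice*. Take a split of the map into a side with a clear majority for A and a side with a clear majority for B, each locally attached to full columns of the grid. If districts have many more voters than the map has rows and columns, the split can be turned into a balanced plan with the corresponding number of seats.

▷ Section 4 treats one voter per cell and $\kappa\le c\min(m,n)$. Theorem 6 shows that the best seat count allowed by arithmetic is attained by an exactly balanced contiguous plan, for every arrangement of the voters. No stability assumption is needed.

▷ Section 5 treats bounded cell populations, where geography does matter. Theorem 10 is an additive approximation scheme for any number of districts, measured against the *regular* plans of Section 2. Theorem 12 treats polygons whose features are large compared with $\kappa$.

To our knowledge, these are the first polynomial-time guarantees for the problem of [7] in which $\kappa$ may grow and the output need not be compared only with districts of a prescribed shape.

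### 1.2 Beyond algorithms: why one quarter of the vote is enough

Let a party have vote share $v$, with one voter per cell. Give it a column of the map together with its own supporters in the two adjacent columns. Averaged over the choice of column, its margin per row is about
$$(2v-1)+2v=4v-1 .$$
This is positive exactly when $v>1/4$. The efficiency gap asks for the seat share $2v-\frac12$, which is also positive exactly when $v>1/4$. Theorem 6 rests on this coincidence. In its setting, the obstruction of [1] disappears completely once compactness is dropped.

### 1.3 Some Remarks on Scope and on the Origin of the Techniques

▶ Our districts are shaped like combs, and our constants are far from practical. The results describe what contiguity and equal population permit. They are not proposals for drawing maps.

▶ Lemma 9 adapts the canonical solutions of [7], and the dynamic program over blocks also comes from [7]. Their guarantee for two districts is multiplicative and uses a different notion of stability. Ours is additive, and it matches the seat count exactly when $\kappa\le1/\varepsilon$.

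▶ Lemma 2 is an online variant of the familiar sliding-window argument for splitting necklaces [2] with two colors. We also use shifting [10] and the tour around a spanning tree [9].

## 2 Formalization of the Optimization Problem

A *map* $P$ is a connected set of $N$ cells of the square grid. Cells are adjacent if they share a side. Cell $(i,x)$ lies in row $i$, counted from the top, and in column $x$. Each cell has at least $1$ and at most $C$ voters, each supporting Party A or Party B.

For a set $X$ of cells, let $A(X)$ and $B(X)$ count the supporters of the two parties, and put
$$\mathrm{Pop}(X)=A(X)+B(X),\qquad \mu(X)=A(X)-B(X).$$
We call $\mu(X)$ the *margin* of $X$. Write $v=A(P)/\mathrm{Pop}(P)$ and $s=\mathrm{Pop}(P)/\kappa$.

A *plan* is a partition of $P$ into $\kappa\ge2$ connected *districts*. It is an *equipartition* if every district has population $s$. Party A wins a district $Q$ if $\mu(Q)\ge0$. In $Q$, the wasted votes of A minus those of B equal $2A(Q)-\frac32\mathrm{Pop}(Q)$ if A wins, and $2A(Q)-\frac12\mathrm{Pop}(Q)$ otherwise. So if $W$ is the union of the districts won by A, the normalized efficiency gap of the plan is
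$$\mathrm{gap}=\Big|\,2v-\frac12-\frac{\mathrm{Pop}(W)}{\mathrm{Pop}(P)}\Big|.\tag{1}$$

> **Problem** (Min-WVP$_\kappa$ [7]). Given $P$ and $\kappa$, find an equipartition of minimum gap.

As observed in [7], the gap of an equipartition is at least
$$\mathrm{LB}=\min_{z\in\{0,\dots,\kappa\}}\Big|2v-\frac12-\frac z\kappa\Big| .$$

The *extent* of a district is the larger of the number of rows and the number of columns that it meets. A plan is *$(\varepsilon,\eta)$-regular* if:

1. every district has population between $(1-\eta)s$ and $(1+\eta)s$;
2. every district $Q$ has $|\mu(Q)|\ge\varepsilon\,\mathrm{Pop}(Q)$;
3. the average extent of the districts is at most $\eta N/\kappa$.

Condition 3 excludes plans whose districts have lengths comparable to their numbers of cells, and hence also plans with very small districts. On an $m\times n$ map it holds automatically if $\kappa\le\eta\min(m,n)$.

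## 3 Mathematical Properties of Seat Counts: Two Regions Suffice

Call a set $X$ *$k$-balanced* if $|\mathrm{Pop}(X)-ks|<C$. For such a set, let $I=[0,C)$ if $\mathrm{Pop}(X)\ge ks$, and $I=(-C,0]$ otherwise. A subset $X'$ is a *$j$-cut* of $X$ if $\mathrm{Pop}(X')-js\in I$. Thus $\emptyset$ is a $0$-cut and $X$ is a $k$-cut.

**Lemma 1.** *(a) Suppose that a subset of $X$ grows from population at most $js$ to population at least $js$, in steps of population at most $C$. Then at some moment it is a $j$-cut.*

*(b) If $X'\subseteq X''$ are a $j$-cut and a $j'$-cut, then $X''\setminus X'$ is $(j'-j)$-balanced.*

**Proof.** For (a), take the first moment with population at least $js$, or the last with population at most $js$, according to $I$. For (b), two numbers in $I$ differ by less than $C$. ∎

Fix integers $k,r\ge1$ and a real $\beta>0$. The following *stack rule* divides $kr$ numbers, arriving one at a time, into $k$ groups of $r$. Push each number onto a stack. If there are now at least $r$ entries and the top $r$ have sum in $[\beta,3\beta]$, pop them as a group. After the last number has been handled, pop the remaining entries $r$ at a time.

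**Lemma 2.** *(a) If a member of a group $G'$ arrives between two consecutive members of another group $G$, then all of $G'$ does.*

*(b) If all the numbers have absolute value at most $\beta$ and their total is at least $3\beta k$, then every group has sum at least $\beta$.*

**Proof.** (a) The two members of $G$ are neighbors on the stack when $G$ is popped. So $G'$ was popped from above the first of them before the second arrived.

(b) Groups popped in the first phase have sums in $[\beta,3\beta]$. If $k'\ge1$ groups remain, their total is at least $3\beta k'$, so some $r$ consecutive entries sum to at least $3\beta$.

Every run of $r$ consecutive remaining entries was on top when its last entry arrived. Hence no such run has its sum in $[\beta,3\beta]$. Neighboring runs have sums differing by at most $2\beta$, so all these sums exceed $3\beta$. ∎

A *box* is an $m\times n$ rectangle whose cells have populations in $[1,4C]$, and at most $C$ away from its boundary. The heavier boundary cells are needed only in Section 5. A box is *$\theta$-small* if $\max(m,n)\le\theta s$. If it contains a $k$-balanced set with $k\ge1$, then $ks\le5Cmn$, and so
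$$1\le k\le5C\theta\min(m,n).\tag{2}$$
In particular, $m$ and $n$ are large when $\theta$ is small.

A *$(\delta,t)$-comb* in a box consists of the top $h=\lceil\delta m\rceil$ rows, called its *back*, and disjoint *teeth* $T_1,\dots,T_n$ below them. Each tooth, possibly empty, has at most $tm$ cells, and $T_x\cup\{(h,x)\}$ is connected. We also allow combs turned upside down.

**Lemma 3.** *For all $C,t\ge1$, $\delta\in(0,\frac12]$ and $\gamma\in(0,1]$ there is $\theta>0$ with the following property. Let $X$ be a $k$-balanced $(\delta,t)$-comb in a $\theta$-small box, with $k\ge1$ and $\mu(X)\ge\gamma ks$. Then $X$ can be partitioned in polynomial time into $k$ connected $1$-balanced sets of positive margin. The same holds with the parties exchanged.*

**Proof.** Put
$$r=\lceil8/\gamma\rceil,\qquad b=\frac s{r+1},\qquad\beta=2b,\qquad\lambda=4C(t+1)\theta s .$$
Then $\lambda\ge C$. Also $\lambda$ bounds the population of any row, and of any column of the back together with its tooth. Using (2), choose $\theta$ so small that
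$$8r\lambda\le b,\qquad kr\le h/2-2,\qquad128C(t+1)\lambda\le\delta b .$$

We sweep the columns from left to right, forming $kr$ connected sets called *beads*. We feed their margins to the stack rule. While a bead is in position $j$ from the bottom of the stack, it receives the cells of row $j$ in the columns being swept. These cells form its *lane*.

When the stack has height $d$, the *slice* of column $x$ consists of rows $d+1,\dots,h$ of that column together with $T_x$. There may also be a *carry* left by the previous step. It has population at most $2\lambda$, and each of its cells is joined within it to the next slice.

*Forming a bead.* Take the carry and successive slices until the population is at least $b$. The result is connected and has population at most $b+\lambda$. It contains the cell of row $d+1$ in its last column, so its lane will be attached to it. Note that $r$ beads with their lanes have population at most
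$$r(b+2\lambda)\le s-b/2.\tag{3}$$

*Closing a district.* Whenever a group is popped, let $d$ be the new height of the stack. Take the $r$ popped beads, their lanes, the carry, and successive slices until the population is at least $s$. The first slice touches all $r$ lanes, so this set is connected. Its population is less than $s+\lambda$.

Define the *pocket* to be the cells in rows strictly between $h/2$ and $h$ of all these slices except the first. By (3), the slices have total population at least $b/2-2\lambda\ge b/4$. So their number is at least $2$, and at least $b/(16C(t+1)m)$. The pocket therefore has at least
$$\frac{\delta m}4\cdot\frac b{32C(t+1)m}\ge\lambda$$
cells.

Remove pocket cells one at a time, column by column from the right. The district stays connected. By Lemma 1(a), we can stop when it is a $1$-cut of the part of $X$ not in earlier districts. The removed cells become the new carry. They have population at most $\lambda+C$ and are joined to the next slice along their rows.

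The last district simply takes all remaining slices and the carry.

*The sweep does not run out of columns.* Suppose that $i$ districts are closed. By Lemma 1(b), the rest of $X$ is $(k-i)$-balanced. While a bead is being formed, the swept part of this rest has population at most $(k-i)(s-b/2)$, by (3). While a district other than the last is being closed, it has population at most $(k-i-1)(s-b/2)+s+\lambda$. Both bounds are below $(k-i)s-C$, so an unswept column always remains.

In particular, pockets avoid the boundary of the box, and their cells have population at most $C$, as Lemma 1 requires. All $k$ districts are $1$-balanced.

*Margins.* Each bead has population at most $\beta$. The cells outside beads have total population less than $ks+C-krb\le k\beta$. So the margins of the beads total at least $\gamma ks-k\beta\ge3k\beta$. By Lemma 2, the beads of each district have margin at least $\beta$. The rest of that district has population less than $s+C-rb\le\beta$. ∎

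A *split* of a box is a partition $(W,L)$ into two *sides*, not necessarily connected. A *spine* is a column contained in one side. A cell is *$t$-anchored* if a path of at most $t$ steps within its side joins it to a spine.

**Lemma 4 (two regions suffice).** *For all $C\ge1$ and $\gamma\in(0,1]$ there is $\delta\in(0,\gamma]$ such that for every $t$ there is $\theta>0$ with the following property. Let $(W,L)$ be a split of a $k$-balanced $\theta$-small box, with $k\ge1$, in which at most $\delta mn$ cells are not $t$-anchored. Suppose that, for some integer $z$,*
$$\mu(W)\ge\gamma mn,\qquad\mu(L)\le-\gamma mn,\qquad|\mathrm{Pop}(W)-zs|\le\delta mn .$$
*Then the box can be partitioned in polynomial time into $k$ connected $1$-balanced districts, $z$ of positive margin and $k-z$ of negative margin.*

**Proof.** Put $q=\lceil40C/\gamma\rceil$, $\delta=\gamma/(40Cq)$ and $h=\lceil\delta m\rceil$. By (2), we may assume that $m,n$ are large. We build a comb $X$ whose back is the top $h$ rows, and a complementary comb $Y$ whose back is the bottom $h$ rows. Call the remaining rows the *middle*.

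Divide columns $2,\dots,n-1$ of the middle into $q$ strips of nearly equal width. The cells outside the strips have population at most $\gamma mn/2$, while each side has population at least $\gamma mn$. So some strip contains population at least $\gamma mn/(2q)$ from $W$, and some strip contains as much from $L$. Let $Z$ be the union of these one or two strips. Then $\mathrm{Pop}(Z)\le\gamma mn/4$.

In the middle outside $Z$, run a breadth-first search to depth $t$ from the spines, staying within the sides. Each cell reached is attached to a spine at most $t$ columns away. Put it in $X$ if it is in $W$, and in $Y$ if it is in $L$. Then, working from top to bottom, attach each unreached cell to the cell directly above it and put it in the same comb.

The search reaches every $t$-anchored cell at distance more than $t$ from $Z$ and from the backs. So, outside $Z$, the pair $(X,Y)$ differs from $(W,L)$ on at most
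$$2hn+\delta mn+2tn+4tm\le4\delta mn$$
cells. Their population is at most $0.4\,\gamma mn/q$.

Give $X$ an initial segment of $Z$ in row-by-row order, and give $Y$ the rest. For every such choice, $X$ and $Y$ are $(\delta,2t+1)$-combs. The empty segment gives $\mathrm{Pop}(X)\le zs$, and the full segment gives $\mathrm{Pop}(X)\ge zs$. By Lemma 1, some choice makes $X$ $z$-balanced and $Y$ $(k-z)$-balanced.

Now $\mu(X)$ and $-\mu(Y)$ are both at least $\gamma mn/2\ge\gamma ks/(10C)$. Since $\gamma mn/2>C$, we have $1\le z\le k-1$. Apply Lemma 3 to both combs. ∎

## 4 An Exact Algorithm for Maps with One Voter per Cell

In this section $C=1$. Call the cells of Party A *red* and those of Party B *blue*.

**Lemma 5.** *Let $0<\sigma\le\frac12$ and $n\ge100/\sigma^2$. Suppose that an $m\times n$ map has $R$ red cells, where $(1+\sigma)N/4-m\le R\le N/2$. Then we can find in polynomial time a split in which at most $2m$ cells are not $1$-anchored, and*
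$$\big||W|-\sigma N\big|\le3m,\qquad\mu(W)\ge\sigma^2N/5,\qquad\mu(L)\le-\sigma^2N/5 .$$

**Proof.** Let $R_j$ count the red cells in columns congruent to $j$ modulo $4$, and choose $a$ to minimize $R_{a+2}$. Put the columns of class $a$ in $W$ and those of class $a+2$ in $L$. In the other columns, put red cells in $W$ and blue cells in $L$.

Then $W$ has $R-R_{a+2}\ge3R/4$ red cells and at most $N/4+m-R_a$ blue cells. Hence $\mu(W)\ge\sigma N/4-2m$.

Divide each side into *pieces* of at most $3m$ cells, each consisting of a spine and its horizontal neighbors on that side. Cells of the first or last column that have no such spine form pieces of their own. Moving whole pieces between the sides keeps all other cells $1$-anchored.

If $|W|>\sigma N$, move pieces to $L$ in increasing order of margin per cell until $|W|\le\sigma N$. The margin per cell of $W$ does not decrease, so
$$\mu(W)\ge(\sigma/4-2/n)(\sigma N-3m).$$
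Otherwise, move pieces to $W$ until $|W|\ge\sigma N$. Then
$$\mu(W)\ge\tfrac32R-\sigma N-3m\ge N/16-5m .$$
Both bounds are at least $\sigma^2N/4-5m\ge\sigma^2N/5$. Finally, $\mu(L)\le-\mu(W)$ because $R\le N/2$. ∎

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every $m\times n$ map with one voter per cell, and every divisor $\kappa$ of $mn$ with $2\le\kappa\le c\min(m,n)$, an equipartition with gap exactly $\mathrm{LB}$ exists and can be found in polynomial time. In particular, if $\frac14\le v\le\frac34$, the minimum gap is at most $1/(2\kappa)$.*

**Proof.** None of our districts will be tied, so by symmetry we may assume $v\le\frac12$. Let $z$ be the smallest integer attaining $\mathrm{LB}$, and let $\sigma=z/\kappa$. We have $m,n\le cs$, and a $1$-balanced set has exactly $s$ cells. Implied constants below are absolute, and $c$ is small compared with them.

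If $z=0$, then $v\le\frac14+\frac1{4\kappa}\le\frac38$. The whole map is a comb, and Lemma 3 gives every seat to B.

If $z\ge1$, then
$$z-\tfrac12<\kappa(2v-\tfrac12)\le z+\tfrac12 .$$
It follows that $\sigma\le\frac12$ and
$$\tfrac14+\tfrac\sigma4\le v\le\tfrac14+\sigma.\tag{4}$$
If $\sigma\ge\frac1{100}$, Lemmas 5 and 4 finish the proof.

Suppose from now on that $0<\sigma<\frac1{100}$. The available margin may now be too small to pay for the back of a comb. We therefore construct A's districts directly, and apply Lemma 3 only to the rest.

**Joints and ribs.** The *surplus* of a set is its number of red cells minus a quarter of its size. By (4), the map has surplus at least $zs/4$. Let $f=\lfloor m/2\rfloor$. After reflecting the map if necessary, rows $2,\dots,f$ have surplus at least $zs/8-2n$.

For $2\le i\le f$ and $3\le x\le n-2$, the *joint* $(i,x)$ consists of that cell and its red horizontal neighbors. Writing $e$ for the indicator of red, its margin is
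$$e(i,x-1)+2e(i,x)+e(i,x+1)-1 .$$
So the margins of all joints total at least $zs/2-O(m+n)$.

Keep a residue class of $x$ modulo $4$ whose joints have total margin at least $zs/9$, and call these columns *axes*. The joints on one axis form a *rib*. Ribs are disjoint, and each has between $m/3$ and $3m/2$ cells. Together they have at least $N/13>2zs$ cells.

**Windows.** Order the joints by axis from left to right, and from top to bottom on each axis. Consider an interval of joints meeting the axes $x_1<\dots<x_p$, where $p\ge3$. Its *window* consists of these joints, row $1$ from $x_2$ to $x_p$, and a *hook*, which is row $f+1$ from $x_1$ to $x_2$. A window is connected, and one more joint enlarges it by at most $7$ cells.

Starting at the first joint, take the longest interval whose window has at most $s$ cells. Pad the window to exactly $s$ cells with at most six cells in column $x_1$ below the hook. Skip one joint and repeat. When all remaining joints would fit in one window, stop and call them the *leftover*. Each window meets many axes, because $s\ge m/c$, and the windows are disjoint.

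**Case 1: at least $z$ windows have positive margin.** Take $z$ of them as A's districts.

**Case 2: fewer than $z$ windows have positive margin.** Let $U$ be the union of the ribs that meet a positive window or the leftover. Let $V$ be the union of the other ribs. Then $|U|\le z(s+3m)$.

The skipped joints, and the cells of windows outside joints, amount to $O(n)$ cells. Apart from at most $2z$ ribs, the joints of nonpositive windows lie in $V$. Hence $\mu(V)=O(zm+n)$ or $\mu(V)<0$.

Add ribs of $V$ to $U$ in decreasing order of margin until there are at least $zs$ cells. The added ribs have total margin at least $\min(0,\mu(V))$. So the chosen ribs have $zs+O(zm)$ cells, and their margin is at least
$$zs/9-\max(0,\mu(V))\ge zs/10 .$$

Divide the chosen ribs, from left to right, into $100z$ consecutive runs of $s/100\pm O(m)$ cells each. Apply Lemma 2 to the margins of the runs, with $r=100$ and $\beta=s/50$. We obtain $z$ groups, each with $s\pm O(m)$ cells and margin at least $s/50$.

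The *span* of a group is the interval of columns from its first axis to its last. By Lemma 2(a), spans are nested or disjoint, and an inner span contains no axis of an outer group. Suppose that a group's span is contained in exactly $d$ spans, counting itself. Form a district from row $d$ over the span and the group's joints below row $d$. These districts are connected. They are disjoint, since only the group itself and groups with smaller $d$ pass over its ribs.

A group has $O(s/m)$ ribs and $d\le z$. So forming its district changes $O(n+zs/m)=O(n)$ cells. If the district has more than $s$ cells, discard ribs until it has at most $s$.

Now extend its remaining axes downward, within the first $3m/4$ rows, until it has exactly $s$ cells. There is room, since at least $s/(2m)$ axes remain and each can take at least $m/5$ more cells. In all we have changed $O(m+n)$ cells, so the margin is still positive.

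**The remaining cells form a comb.** In both cases, let $L$ be the complement of A's $z$ districts. It contains the bottom $\lceil m/5\rceil$ rows, which will be its back. Call a column a *gutter* if it is at distance at least $2$ from every axis.

A's districts consist of whole joints, single cells on axes, and horizontal segments that start and end on axes. Therefore every cell of $L$ reaches a gutter in at most two horizontal steps within $L$. In Case 2, the districts occupy only an initial set of rows of each gutter, so the rest of the gutter runs down to the back.

The same is true in Case 1, except that the hook of a chosen window blocks the gutter $x_1+2$. Let the first joint of that window lie in row $i$. Then columns $x_1-2,\dots,x_1+2$ of row $i-1$ lie in $L$. For $i>2$ this is because a joint was skipped. For $i=2$ it is because no window uses that part of row $1$. So the blocked part of the gutter is joined to the gutter $x_1-2$, which no hook crosses.

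Thus $L$ is a $(\frac15,9)$-comb with exactly $(\kappa-z)s$ cells. By (4), $\mu(L)\le\mu(P)\le-N/4$. Lemma 3 divides $L$ into $\kappa-z$ districts won by B. Every step takes polynomial time. ∎

**Proposition 7.** *The conclusion of Theorem 6 can fail (a) on an $n\times n$ map with $\kappa=4n$, and (b) on arbitrarily large maps with two voters per cell and $\kappa=2$.*

**Proof.** (a) Let $4$ divide $n$, and color the rightmost $n/4$ columns red and the others blue. Then $v=\frac14$ and $\mathrm{LB}=0$. At most $n$ districts contain both colors. So the districts won by B contain at most $ns/2=N/8$ red cells. The districts won by A then have at least $N/8$ cells, and the gap is at least $\frac18$.

(b) Take side lengths divisible by $10$. Put two voters for B in each cell whose row or column number is divisible by $10$. Put one voter of each party in every other cell. Then $v=0.405$, and B wins every connected set of more than $81$ cells. On a large map every equipartition has gap $0.31$, whereas $\mathrm{LB}\le\frac14$. ∎

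## 5 Approximation Schemes for Bounded Cell Populations

### 5.1 The Case of Rectangular Maps and Any Number of Districts

A *checkerboard* of a split is a $2\times2$ square with one diagonal in each side.

**Lemma 8.** *The split of a plan into the districts won by A and those won by B has at most $\kappa$ checkerboards.*

**Proof.** Join adjacent cells on the same side. This plane graph has at most $\kappa$ components. Take the checkerboards one at a time. The two diagonal pairs cannot both be connected already, since a path for one pair, closed by its diagonal, separates the other pair. So we can add a diagonal that merges two components, and the graph remains plane. ∎

A split of a $t\times t$ block is *admissible* if the first column is in $W$, the last column is in $L$, and both sides are connected within the block. The *core* of the block consists of rows $3,\dots,t-2$ and columns $3,\dots,t-3$.

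**Lemma 9.** *Let $t\ge10$. Suppose that a split of the core has no checkerboard, and that every component of each side meets the border of the core. Then it extends to an admissible split of the block.*

**Proof.** Let $M$ be the ring of cells around the core, and let $O$ be the ring around $M$. Only the last column lies outside them. Put this column and the cell $(2,t-1)$ of $O$ in $L$, and put the rest of $O$ in $W$.

For each component of $W$ in the core, choose one adjacent cell of $M$, called its *bridge*, and put it in $W$. Put the rest of $M$ in $L$. Then $W$ is connected.

Every component of $L$ in the core touches a cell of $M\cap L$. The corner $(2,t-2)$ of $M$ is joined to the last column. No two bridges are adjacent, since their neighbors in the core would be adjacent. So it suffices to connect, within $L$, the two neighbors on $M$ of each bridge $u$.

Consider the rectangle formed by $M$ and the core. It has no checkerboard: a checkerboard meeting $M$ would contain a bridge, and hence also the adjacent cell of $W$ in the core. So the boundary between the sides consists of disjoint simple curves. The cells along either bank of such a curve lie in one component of their side.

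Follow the curve that starts on the outer boundary between $u$ and one of its neighbors. It ends on the outer boundary beside a bridge in the same component of $W$ as $u$. Each component of $W$ in this rectangle has only one bridge. So the curve ends between $u$ and its other neighbor, and its other bank gives the required connection. ∎

**Theorem 10.** *For all $C\ge1$ and $\varepsilon\in(0,\frac14]$ there are $\eta>0$ and an algorithm, running in time $2^{\mathrm{poly}(C/\varepsilon)}N^{O(1)}$, with the following property. Given a rectangular map and any $\kappa$ for which an $(\varepsilon,\eta)$-regular plan exists, it outputs a list of plans in which every district satisfies $|\mathrm{Pop}(Q)-s|<C$.*

*For every $(\varepsilon,\eta)$-regular plan, some listed plan has a seat count differing from it by less than $\varepsilon\kappa$, and a gap differing from it by at most $\varepsilon$. In particular, the best listed gap is at most $\varepsilon$ above that of every regular plan.*

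If all cells have exactly $C$ voters and $\kappa$ divides $N$, the listed plans are exact equipartitions.

**Proof.** Put $\alpha=\varepsilon/10$ and $\gamma=\varepsilon^2/20$. Take $\delta$ from Lemma 4, and put $t=\lceil200C/\delta\rceil$. Choose $\theta$ small enough for Lemma 4 with anchoring distance $t^2$, and for Lemma 3 applied to a whole box with margin parameter $\varepsilon/2$. By (2), we may also require the sides of all boxes to be at least $80Ct/\delta$. Put $\phi=\theta/4$. Finally, let $\eta$ be sufficiently small in terms of all these constants.

Fix a regular plan, the *reference*. One of its districts has extent at most $\eta s$ and at least $s/(2C)$ cells. Therefore
$$s\ge1/\eta,\qquad\min(m,n)\ge1/(2C\eta).$$

**Cutting the map into boxes.** List the cells row by row. For each $j$, fix an initial segment that is a $j$-cut. Let $a=\lfloor\phi n\rfloor$. Choose a residue modulo $a$, and cut at all $j$ with that residue and $a\le j\le\kappa-a$.

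Each resulting piece is $k$-balanced for some $k\le3a$, and $k\ge a$ unless no cut was made. So it has at most $4\phi s$ full rows, and at least $\phi/(3C\eta)$. Merge each cell in a partial row with its vertical neighbor in a full row of the same piece. This gives a rectangular *slab*, whose top and bottom cells have population at most $2C$.

Repeat this in each slab with columns in place of rows. Use $a'=\lfloor\phi m'\rfloor$, where $m'$ is the height of the slab. Any subset of a cut column may be given to the left piece. The two heavy cells of that column weigh less than its other cells together. So by listing them either first or last, we can make the cut fall among cells of population at most $C$, and Lemma 1 applies.

After merging partial columns, we have $\theta$-small boxes. Each is $k$-balanced for some $k\ge1$, and these values of $k$ sum to $\kappa$.

Call a reference district *spoiled* if it meets a cut row, a cut column of a slab, or a row or column adjacent to one of these. Any other district lies in one box and contains no merged cell.

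Choose the first residue uniformly. Choose the others as $\lfloor\xi a'\rfloor$ for one independent uniform $\xi\in[0,1)$. A district of extent $D$ is near $O(CDn/s+1)$ possible row cuts, each used with probability at most $1/a$. Columns behave in the same way. So the district is spoiled with probability
$$O\!\left(\frac{CD}{\phi s}+\frac{C\eta}{\phi^2}\right).$$
The average of $D$ is at most $\eta s$. Hence, for some choice, the spoiled districts hold an $O(C\eta/\phi^2)$ fraction of the population. The algorithm tries all of the polynomially many choices.

**A menu for each box.** In this paragraph and the next two, $m\times n$ denotes the size of a box. Tile the box from its top left corner by $t\times t$ blocks. Put each cell outside the blocks in $W$ exactly when its column is $1$ modulo $t$. Consider all splits that are admissible on every block. In such a split, every cell of a block is $t^2$-anchored.

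Process the blocks in turn, trying the at most $2^{t^2}$ splits of each. This computes all attainable pairs $(\mathrm{Pop}(W),\mu(W))$, with one witness for each. Apply Lemma 4 to every witness and every $z$ that satisfy its hypotheses.

Also apply Lemma 3 to the whole box, for either party, if its margin condition holds. Apply it once more with all votes assigned to A, just to obtain some balanced partition. These partitions form the *menu* of the box.

A subset-sum computation over the menus gives one plan for every attainable total number of seats. These plans form the output list.

**Most boxes are good.** Call a cell *lost* if it belongs to a spoiled district, or to a block containing a checkerboard of the reference. By Lemma 8, the latter cells have population at most $4Ct^2\kappa\le4Ct^2\eta\,\mathrm{Pop}(P)$. Call a box *good* if its lost population is at most $\delta mn/10$. For small $\eta$, Markov's inequality shows that the other boxes hold at most $\varepsilon\,\mathrm{Pop}(P)/20$ voters.

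**The menu of a good box.** Let $\Pi\ge mn$ be the population of the box. Let $W_0$ and $L_0$ be the unions of its unspoiled districts won by A and by B, and let $z$ count the districts in $W_0$.

Every reference district has more than $t^2$ cells. So Lemma 9 applies to every block without a checkerboard, and it changes at most $9t$ cells there. Split the other blocks in any admissible way. The resulting sides $W$ and $L$ differ from $W_0$ and $L_0$, respectively, in population at most
$$\frac{\delta mn}{10}+\frac{36C\,mn}t+4Ct(m+n)\le\frac{\delta mn}2 .$$
Regularity gives $|\mathrm{Pop}(W_0)-zs|\le\delta mn/2$, and also
$$\mu(W_0)\ge\varepsilon\,\mathrm{Pop}(W_0),\qquad\mu(L_0)\le-\varepsilon\,\mathrm{Pop}(L_0).$$

If $W_0$ and $L_0$ both have population at least $\alpha mn$, then $(W,L)$ satisfies the hypotheses of Lemma 4. So does the stored witness with the same pair of values. The menu then offers exactly $z$ seats to A.

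If $\mathrm{Pop}(W_0)<\alpha mn$, the margin of the box is at most
$$-\varepsilon(1-2\alpha)\Pi+2\alpha\Pi\le-\varepsilon ks/2 .$$
The menu then offers $0$ seats to A. Symmetrically, if $\mathrm{Pop}(L_0)<\alpha mn$, it offers $k$ seats.

In all cases the menu offers a seat count $\hat z$ such that $\hat zs$ is within $3\alpha\Pi$ of the population of the box lying in reference districts won by A.

**Conclusion.** Use these options in the good boxes and arbitrary options elsewhere. The total number of seats, times $s$, is within $0.4\,\varepsilon\,\mathrm{Pop}(P)$ of the population won by A in the reference. Both for the reference and for a listed plan, the population won by A equals $s$ times its number of seats, up to $C\eta\,\mathrm{Pop}(P)$. Both claims now follow, using (1). Since $t=\mathrm{poly}(C/\varepsilon)$, so does the running time. ∎

### 5.2 The Case of Rectilinear Polygons

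A map has *mesh $\ell$* if it is a connected union of squares from a grid of $\ell\times\ell$ squares. Holes are allowed.

**Lemma 11.** *For all $\rho>0$ and $t$ there is $c'>0$ with the following property. Every map of mesh $\ell\ge1/c'$ can be partitioned in polynomial time into connected sets of at most $4000$ cells, indexed by a rectangular array with $w\ge c'\ell$ rows, such that:*

- *sets that are neighbors in the array are adjacent in the map;*
- *when the array is tiled by $t\times t$ blocks, all but $\rho N$ cells lie in* intact *blocks, meaning blocks that are congruent copies of $t\times t$ squares of the map.*

**Proof.** Let $u$ be an integer that is large in terms of $\rho$, and let $w=\lfloor\ell/2u\rfloor$. In every square, merge fewer than $2u$ disjoint pairs of consecutive rows, and likewise of columns, so that its side becomes $2uw$. Use the same pattern in all squares. Divide each square into $w\times w$ *tiles*, and group the tiles into $2\times2$ *quads*.

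Choose a spanning tree on the quads that contains each row of $u$ quads of each square as a path, and whose other edges join only ends of such rows. Walking around this tree gives a Hamiltonian cycle on the tiles. It turns in at most a $2/u$ fraction of them.

Run $w$ parallel tracks along the cycle. They are straight in straight tiles, and form nested L-shapes in turning tiles. Cut the cycle open and divide its tiles into consecutive groups of four. The tracks will be the rows of the array. A group without a turn contributes its $4w$ columns unchanged.

In a group with a turn, the four tiles cannot all turn the same way, since the cycle has more than four tiles. So each track has length between $w$ and $8w$ in this group. The lengths of neighboring tracks differ by at most $8$. Except at corners, the $p$-th cell of a track touches a cell of the neighboring track whose index is within $8$ of $p$.

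Cut each track of the group, at proportional positions, into $\lfloor w/100\rfloor$ segments. For large $w$, each segment has between $100$ and $1000$ cells, and corresponding segments of neighboring tracks touch. These segments form the columns contributed by the group. Each contains at most $4000$ original cells.

A block is intact unless it meets a merged cell or a group with a turn. So the cells outside intact blocks number $O(N/u+utN/\ell)$. This is at most $\rho N$ for large $u$ and $\ell$. ∎

**Theorem 12.** *For all $C\ge1$ and $\varepsilon\in(0,\frac14]$ there are $\eta>0$ and a polynomial-time algorithm with the following property. Given a map of mesh $\ell$ and $\kappa\le\eta\ell$, it outputs a plan in which $|\mathrm{Pop}(Q)-s|<4000C$ for every district, and:*

*(a) its gap is at most $\varepsilon$ above that of every plan satisfying conditions 1 and 2 of $(\varepsilon,\eta)$-regularity;*

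*(b) if $C=1$, its gap is at most $\mathrm{LB}+\varepsilon$.*

**Proof.** Choose the constants of Theorem 10 with $4000C$ in place of $C$. Apply Lemma 11 with $\rho$ sufficiently small in terms of these constants, and treat each set of the partition as one cell. Connected sets of the array are connected in the map. Both sides of the array are at most $N/w\le\eta s/c'$. So for small $\eta$, the array is a single $\theta$-small, $\kappa$-balanced box.

(a) Compute the menu of this box. No reference district is spoiled. Count as lost the cells outside intact blocks and the cells in blocks with a checkerboard. By Lemmas 8 and 11, the box is good. The last two paragraphs of the proof of Theorem 10 then apply.

(b) Assume $v\le\frac12$, and define $z$ and $\sigma$ as in Theorem 6. If $\sigma<\varepsilon/2$, then $v\le\frac38$. Lemma 3 gives every seat to B, and the gap is at most $\mathrm{LB}+\sigma$.

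Otherwise, color the positions in intact blocks by their voters, and the other positions arbitrarily. Change $O(\rho N)$ colors so that the number of red positions is $v$ times the number of positions, rounded down. By (4), Lemma 5 applies to this colored array.

The true populations and margins of the resulting sides differ from their nominal values by $O(\rho N)$. So for small $\rho$ and $\eta$, Lemma 4 applies with margin parameter $\varepsilon^2/40$, and gives exactly $z$ seats to A. By (1), the gap is at most $\mathrm{LB}+4000/s\le\mathrm{LB}+\varepsilon$.

The algorithm outputs the best plan found in (a) and (b). ∎

## 6 Conclusion and future research

On rectangular maps with one voter per cell, and up to a constant times $\min(m,n)$ districts, contiguity costs nothing in efficiency gap and an optimal plan is easy to find. With bounded cell populations, geography matters, but its effect can be approximated against regular plans for any number of districts.

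Three questions remain open here. Can condition 3 be removed from Theorem 10? Our sweep needs spare rows for its lanes, and these are unavailable when districts are as long as they are large. Does Theorem 6 hold exactly, with exact equipartitions, for polygons of large mesh? Finally, is there an approximation scheme that also nearly preserves the total perimeter of the reference plan?
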